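# What Subsampling Reveals: Three Scaling Laws for Pruning Data with Hidden Strata

Claude

*Autonomous unpublished manuscript*

## Abstract

Training on random subsamples exposes rare hidden subclasses ("strata"), because their points are the last to be classified correctly. Fu et al. (2022) turned this observation into a coreset heuristic: bucket points by how often they are classified correctly, then thin out the large buckets. We determine what any method can achieve if it sees only which points each retrained model gets right.

In our model, the learner fits its training set and learns any stratum of which it has seen $\log^2 k$ examples, where $k$ is the coreset size. It may otherwise generalize across strata arbitrarily. Strata sizes follow a Zipf law under which $k$ random points guarantee error $k^{-\beta+o(1)}$. Error is measured on the full dataset, which has polynomial size.

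With one round of polynomially many training runs, the minimax error exponent is $\beta$ for general learners and $\beta+\beta^2$ for monotone learners. It is $\beta/(1-\beta)$ for monotone learners that gain nothing from points they already classify correctly. One version of the bucket heuristic attains all three exponents. We also find the exponents for multiple rounds. For general learners, any improvement on $\beta$ takes polynomially many rounds, even for a linear max-margin classifier trained from a nonzero initialization. For that same classifier, one round finds a perfect coreset if real-valued outputs are observed in place of class-collapsed ones.

## 1 Introduction

A class such as "benign lesion" contains many unlabeled kinds of image, a few common and most rare. Following Fu et al. (2022), we call these *strata*. A random training set spends most of its budget on repeats of the common strata. A well-chosen subset, or *coreset*, could cover many more of them, and might even improve the exponent of the scaling law (Sorscher et al., 2022). The difficulty is that the strata are hidden.

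Fu et al. study strata through a thought experiment. A small random subsample contains the common strata and misses the rare ones, so the behavior of a model trained on it reveals stratum sizes. They use this idea to build coresets that perform well on CIFAR10, but give no guarantee for them.

The analysis would be simple if strata were learned independently. But examples of one stratum can help or harm another, so a point that is easy after training on a random sample may be hard after training on a coreset. In this paper we allow arbitrary interactions and determine their worst-case cost.

In Section 3, we specify BUCKET, a version of their heuristic. It makes $O(\log^2N)$ parallel training runs on a dataset of $N$ points and needs no knowledge of the strata.

In Section 4, we compare it with every method that retrains on subsets of its choice and observes which points are classified correctly. For Zipf strata, the minimax error of a $k$-point coreset is $k^{-\xi+o(1)}$, with $\xi$ as follows.

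| Learners | One round | $r$ rounds |
|---|---|---|
| General | $\beta$ | $\min\{\frac{\beta}{1-\beta},\max\{\beta+\rho,\frac{\rho}{1-\beta}\}\}$ for $r=k^{\rho}$ |
| Monotone: more data never hurts | $\beta+\beta^2$ | $\beta+\beta^2+\dots+\beta^{r+1}$ for fixed $r$ |
| Closed: monotone, and correctly classified points teach nothing new | $\frac{\beta}{1-\beta}$ | $\frac{\beta}{1-\beta}$ |

The table assumes polynomially many points and runs, at least $k^2$ strata, and learners that fit their training set and learn a stratum from $\log^2k$ examples. Theorem 1 gives the full conditions. Random pruning has exponent $\beta$, and an oracle that knows the strata has exponent $\beta/(1-\beta)$. Three consequences follow.

- BUCKET has the optimal one-round exponent in all three classes at once.
- For general learners, no method with $k^{o(1)}$ rounds improves on the exponent of random pruning. The hard learner is a linear max-margin classifier.
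- For that classifier, the barrier comes from class collapse. If its outputs are not collapsed to the two class vertices, one round suffices.

We discuss related work in Section 5 and conclude in Section 6.

## 2 Background

We describe the data (Section 2.1), the learners (Section 2.2), and what a pruning method may observe (Section 2.3).

### 2.1 Data Setup

A labeled dataset $\mathcal D$ of $N\ge2$ points is partitioned into hidden strata $\mathcal D_1,\dots,\mathcal D_C$. Their *profile* is $p_z=|\mathcal D_z|/N$, ordered so that $p_1\ge p_2\ge\cdots$. We use three summaries of it:
$$\operatorname{tail}(J)=\sum_{z>J}p_z,\qquad W(x)=\sum_{z:\,p_z\le x}p_z,\qquad \Psi(x)=\sum_z\min\{p_z,x\}.$$
The function $\Psi$ is concave and nondecreasing, and $\Psi(x)/x$ is nonincreasing.

Fix $\beta\in(0,1)$ and $\Gamma\ge1$, and put $a=1/(1-\beta)$. The profile is *$\beta$-Zipf* if $\Gamma^{-1}z^{-a}\le p_z\le\Gamma z^{-a}$ for all $z\le C$. The symbols $\lesssim$ and $\gtrsim$ hide constants that depend only on $\beta$ and $\Gamma$.

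### 2.2 Learners

We fix a training strategy, including its random seed. Let $A(T)\subseteq\mathcal D$ be the set of points classified correctly after training on $T\subseteq\mathcal D$, and let
$$\operatorname{err}(T)=1-|A(T)|/N.$$
All learners fit their training set: $T\subseteq A(T)$. A learner is

- *$\lambda$-shot*, for an integer $\lambda\ge1$, if $|T\cap\mathcal D_z|\ge\lambda$ implies $\mathcal D_z\subseteq A(T)$;
- *monotone* if $T\subseteq T'$ implies $A(T)\subseteq A(T')$;
- *closed* if it is monotone and $A(A(T))=A(T)$ for all $T$.

Let $\mathcal A_{\rm all}\supseteq\mathcal A_{\rm mon}\supseteq\mathcal A_{\rm cl}$ be the classes of general, monotone and closed $\lambda$-shot learners. The *plain learner* is correct exactly on $T$ and on the strata with at least $\lambda$ points in $T$. It is closed.

There are many other closed learners. One outputs the smallest box, convex set or subspace containing the positive examples, when the true concept has that form. Another predicts only where all consistent hypotheses in a realizable class agree, with abstentions counted as errors.

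For labels $y_i\in\{\pm1\}$ and linearly separable inputs $x_i$, the *linear learner* with initialization $w_0$ returns
$$w_T=\arg\min\{\|w-w_0\|_2:\ y_i\langle w,x_i\rangle\ge1\text{ for all }i\in T\}.\tag{1}$$
It is correct on point $j$ when the margin $y_j\langle w_T,x_j\rangle$ is positive.

### 2.3 Pruners

A *$(k,r,M)$-pruner* is a randomized algorithm that works in $r$ rounds. In each round it chooses any subsets $T$, of any size, and receives the sets $A(T)$. It makes at most $M$ such runs in total and then outputs at most $k\le N$ points. It may know the labels, $p$ and $\lambda$, and its computation is unrestricted. It does not see the inputs or the strata.

This model covers any rule based on held-out correctness. Examples are consistency scores (Jiang et al., 2021), subsampled influence estimates (Feldman & Zhang, 2020), and sampled Data Shapley values with accuracy on $\mathcal D$ as the utility (Ghorbani & Zou, 2019).

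The *minimax error* $\mathcal E(\mathcal A)$ is the infimum of those $\varepsilon$ for which some $(k,r,M)$-pruner has error at most $\varepsilon$ with probability at least $2/3$. The guarantee must hold for every partition with profile $p$ and every learner in $\mathcal A$.

We do not require a stratum to have a single label. Our lower bounds work with any fixed binary labels. Splitting their strata by label preserves the $\lambda$-shot property and at most doubles the number of strata.

## 3 Method

We first record the two benchmarks (Section 3.1) and then define the algorithm (Section 3.2).

### 3.1 Theoretical Motivation

Let $S_m$ contain each point independently with probability $\min\{1,m/N\}$. The *learning curve* is $\mathcal L(m)=\mathbb E\operatorname{err}(S_m)$.

**Observation 1.** *Every $\lambda$-shot learner has $\mathcal L(m)\le\Psi(4\lambda/m)$.*

**Observation 2.** *Every $\lambda$-shot learner has a coreset of at most $k$ points with error at most $\operatorname{tail}(\lfloor k/\lambda\rfloor)$. For the plain learner, every such coreset has error at least $\operatorname{tail}(k)-k/N$.*

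Proofs are in Appendix A.1. On Zipf profiles, these benchmarks have exponents $\beta$ and $\beta/(1-\beta)$. We ask how much of the gap a pruner can close.

### 3.2 The BUCKET Algorithm

Let $\ell=\lceil\log_2N\rceil$ and $\kappa=k/(2(\ell+1))$.

1. For each $j=0,\dots,\ell$, train on $32\ell$ independent copies of $S_{2^j}$.
2. Put a point in bucket $B_j$ if $j$ is the first index at which at least half of the runs classify it correctly.
3. Keep each point of $B_j$ independently with probability $\min\{1,\kappa/|B_j|\}$. If more than $k$ points are kept, output the empty set.

Every point gets a bucket because $S_{2^\ell}=\mathcal D$. Fu et al. use three sampling fractions, bucket by the total number of correct runs, and delete from the largest bucket in each class. We use all dyadic fractions and cap the bucket sizes by independent sampling.

## 4 Theoretical Analysis

We state the main theorem first. Sections 4.1–4.3 give the finite-sample results behind it, and Section 4.4 relates them to class collapse. All proofs are in Appendix A.

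**Theorem 1 (Three scaling laws).** *Let $k\to\infty$ along $\beta$-Zipf profiles with $C\ge k^2$ and $N=k^{O(1)}$. Suppose that $\lambda=k^{o(1)}$, $1\le r\le k/2$, and $\max\{r,32\ell(\ell+1)\}\le M\le k^{O(1)}$.*

1. *If $r=k^{\rho+o(1)}$, then $\mathcal E(\mathcal A_{\rm all})=k^{-\xi+o(1)}$, where*
$$\xi=\min\Big\{\frac{\beta}{1-\beta},\ \max\Big\{\beta+\rho,\ \frac{\rho}{1-\beta}\Big\}\Big\}.$$
2. *If $r$ is fixed and $\lambda\ge\log_2(24kM)$, then $\mathcal E(\mathcal A_{\rm mon})=k^{-(\beta+\beta^2+\dots+\beta^{r+1})+o(1)}$.*
3. *$\mathcal E(\mathcal A_{\rm cl})=k^{-\beta/(1-\beta)+o(1)}$.*

*For $r=1$, BUCKET attains all three rates.*

For example, $\beta=1/2$ gives one-round exponents $1/2$, $3/4$ and $1$. General learners then need $k^{1/2+o(1)}$ rounds to reach exponent $1$.

### 4.1 What One Round of Subsampling Achieves

For closed learners, the guarantee depends only on the learning curve and needs no assumption about strata. Define
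$$V(m)=\max\Big\{1,\ \sup_{0<s\le m}s\,\mathcal L(s)\Big\}.$$
For a monotone learner, the supremum is at most the area $\int_0^m\mathcal L(s)\,ds$ under the learning curve.

**Theorem 2 (Area law).** *Let the learner be closed and let $m\ge1$. If $k\ge128\,\ell(\ell+1)V(m)$, then BUCKET has error at most $4\mathcal L(m)$ with probability at least $1-3/N$.*

A learning curve $O(m^{-\beta})$ therefore becomes $O((k/\log^2N)^{-\beta/(1-\beta)})$. A learning curve bounded by $d/m$, with $d\ge1$, gives a zero-error coreset of size $O(d\log^2N)$.

The proof explains why easy examples should be kept. Once the easy buckets are learned, a closed learner behaves as if it had been trained on all of them. Together with the retained hard points, they contain a much larger uniform sample, which teaches the next bucket.

With strata, the three guarantees are one step, two steps, and a fixed point of the same map.

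**Theorem 3.** *For any profile, put $\eta=512\lambda\ell(\ell+1)/k$ and $g(u)=\Psi(\eta u)$. The expected error of BUCKET is at most $3/N$ plus*

1. *$g(1)$, for learners in $\mathcal A_{\rm all}$;*
2. *$g(g(1))$, for learners in $\mathcal A_{\rm mon}$;*
3. *$4u$, for learners in $\mathcal A_{\rm cl}$ and any $u\in(0,1]$ with $g(u)\le u$.*

### 4.2 Monotone Learners

For monotone learners, each further round gives one more step of such a map.

**Theorem 4.** *Fix any profile.*

*(a) Let $b=\lfloor k/(r+1)\rfloor\ge1$, $u_0=1$ and $u_{i+1}=\Psi(4\lambda u_i/b)$. Some $(k,r,r)$-pruner has expected error at most $u_{r+1}$ for every learner in $\mathcal A_{\rm mon}$.*

*(b) Let $\lambda\ge\log_2(24kM)$, $v_0=1$ and $v_{i+1}=W(\lambda v_i/(6k))$. For every $(k,r,M)$-pruner, there are a partition and a learner in $\mathcal A_{\rm mon}$ on which its error is at least $v_{r+1}-k/N$ with probability at least $1/2$.*

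The proof of (b) also applies to the plain learner if every run is limited to $k$ points. So even for closed learners, a pruner must train on sets larger than the coreset to reach the oracle exponent in one round.

### 4.3 General Learners

Without monotonicity, fixing one error can create another. Consider the following procedure, REPAIR. Start with $\lfloor k/2\rfloor$ uniformly chosen points. In each round, train on the current set and add $\lfloor k/(2r)\rfloor$ uniformly chosen misclassified points, or all of them if there are fewer. Output the best of the $r$ sets that were trained on.

**Theorem 5.** *Let $1\le r\le k/2$. Suppose that*
$$\varepsilon\ge\max\{k/N,\ 2\operatorname{tail}(\lfloor k/(64\lambda)\rfloor)\}\quad\text{and}\quad\Psi(\min\{\varepsilon,12\lambda/k\})\le r\varepsilon/16.$$
*Then REPAIR has error at most $\varepsilon$ with probability at least $2/3$, for every $\lambda$-shot learner.*

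For moderate $r$, this only divides the error bound of random pruning by $r$. The next theorem shows that nothing better is possible, even for the linear learner.

**Theorem 6 (Linear barrier).** *Let $H=2r+1$, and let the integers $n,J$ satisfy*
$$n\ge16\log_2(4MH),\qquad p_{J+1}\le\frac1{200k},\qquad\operatorname{tail}(J)\le\frac12,\qquad J+Hn\le C.$$
*For every $(k,r,M)$-pruner, there are a dataset with profile $p$ and an initialization $w_0$, with all initial margins below $1$, such that:*

1. *the linear learner (1) is $1$-shot;*
2. *some set of $Hn$ points has zero error;*
3. *with probability at least $1/2$, the pruner's error is at least $n\,p_{J+Hn}/2$.*

The construction arranges rare strata in a chain of $H$ levels. Training on one level pushes its neighbors toward the wrong side of the boundary. Every training point also pushes all points slightly toward the correct side. In a random sample the second effect hides the first. In a small coreset that covers one level, the first effect wins. Each repair therefore breaks a level that had looked easy in all earlier runs.

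### 4.4 Implications for Class Collapse

The normalized encoder $f(x)=\operatorname{sign}\langle w_T,x\rangle$ sends points to $\pm1$, the vertices of the regular simplex for two classes. It is class-collapsed on held-out points as well as on training points. Observing its embeddings is the same as observing $A(T)$. Observing the outputs before normalization is far more informative.

**Proposition 1.** *Consider any linear learner (1) whose initial margins are all below $1$. If each run reports the exact margins of all points, then one round of $N+1$ runs determines $A(T)$ for every $T$.*

**Corollary 1 (The cost of collapse).** *Let the profile be $\beta$-Zipf with $C\ge k^2$, let $k$ be sufficiently large, and let $r\log_2(2Mr)\le k^{1-\beta}$. There is a family of datasets and linear learners for which both statements hold:*

- *With collapsed outputs, every $(k,r,M)$-pruner has error $\gtrsim k^{-\beta}/r$ with probability at least $1/2$ on some member.*
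- *With exact margins, one round of $N+1$ runs finds a zero-error coreset of size $\lesssim k^{1-\beta}$ on every member.*

The lower bound permits $M$ to be exponential in $k^{1-\beta}/r$. Fu et al. argue that collapse discards information needed for downstream tasks such as coreset construction. Corollary 1 measures that loss in rounds of retraining.

## 5 Related Work and Discussion

From work on **strata and class collapse**, we take the subsampling experiment and the bucket heuristic of Fu et al. (2022), whose data model follows Sohoni et al. (2020). Chen et al. (2022) and Lee et al. (2025) study which contrastive losses avoid collapse. We do not analyze a contrastive loss. Long-tailed models with independently learned components appear in Feldman (2020), Hutter (2021) and Michaud et al. (2023), and the two benchmark exponents of Section 3.1 are familiar from that literature.

In **data pruning**, Sorscher et al. (2022) use a replica calculation to show that a good difficulty score can beat power-law scaling for the perceptron. Zheng et al. (2023) show empirically that sampling evenly across difficulty works well at high pruning rates. Ayed & Hayou (2023) prove negative results for rules that threshold a score, and *Data Curation Through the Lens of Spectral Dynamics* (2025) argues that static pruning preserves a spectral tail exponent. Those works allow scores that our model does not. Within correctness feedback, our lower bounds cover every selection rule, allow adaptivity, and have matching algorithms. Inane et al. (2026) prove statistical limits for data selection using related rare subpopulations. Their selector has limited knowledge of the test distribution, whereas ours observes the error of each queried set exactly.

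In **machine teaching**, Dasgupta et al. (2019) show that sequential interaction yields near-optimal teaching sets for a black-box learner. Adding misclassified points, as REPAIR does, goes back to Hart (1968) and resembles Clarkson (1995). For closed learners, a coreset whose size is the area under the learning curve follows from the classical device of keeping the mistakes along a random ordering (compare Cohn et al., 1994). Theorem 2 shows that one difficulty score per point, followed by independent sampling, is enough.

Our **techniques** also have precedents. Theorem 2 is in the spirit of matroid sampling (Karger, 1998) and of estimating leverage scores from uniform samples (Cohen et al., 2015). Revealing a hidden partition a few levels per round is a standard method for parallel lower bounds (Karp et al., 1988; Balkanski & Singer, 2018). Theorem 6 realizes such a chain inside a max-margin problem, with feedback on every point.

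The main **limitations** are that the rates are worst-case over each class of learners and that the hard instances depend on $k$ and $r$. The linear instance uses high dimension and a nonzero initialization. The lower bounds do not apply to pruners that inspect inputs or exact margins.

## 6 Conclusion

For Zipf strata and few-shot interpolating learners, we determined the minimax exponents of pruning from correctness feedback. One round of subsampling and bucketing has the optimal exponent for general, monotone and closed learners. When strata can interfere with one another, a better exponent requires polynomially many rounds or more detailed feedback. It remains open how much real-valued feedback helps for nonlinear models.

**Reproducibility Statement.** This paper has no experiments. The model is specified in Section 2, and all proofs are in Appendix A.

## References

F. Ayed and S. Hayou. Data pruning and neural scaling laws: fundamental limitations of score-based algorithms. *TMLR*, 2023.

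E. Balkanski and Y. Singer. The adaptive complexity of maximizing a submodular function. *STOC*, 2018.

M. F. Chen, D. Y. Fu, A. Narayan, M. Zhang, Z. Song, K. Fatahalian, and C. Ré. Perfectly balanced: Improving transfer and robustness of supervised contrastive learning. *ICML*, 2022.

K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *JACM*, 1995.

M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford. Uniform sampling for matrix approximation. *ITCS*, 2015.

D. Cohn, L. Atlas, and R. Ladner. Improving generalization with active learning. *Machine Learning*, 1994.

S. Dasgupta, D. Hsu, S. Poulis, and X. Zhu. Teaching a black-box learner. *ICML*, 2019.

*Data curation through the lens of spectral dynamics: Static limits, dynamic acceleration, and practical oracles.* arXiv:2512.02409, 2025.

V. Feldman. Does learning require memorization? A short tale about a long tail. *STOC*, 2020.

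V. Feldman and C. Zhang. What neural networks memorize and why: Discovering the long tail via influence estimation. *NeurIPS*, 2020.

D. Y. Fu, M. F. Chen, M. Zhang, K. Fatahalian, and C. Ré. The details matter: Preventing class collapse in supervised contrastive learning. 2022.

A. Ghorbani and J. Zou. Data Shapley: Equitable valuation of data for machine learning. *ICML*, 2019.

P. Hart. The condensed nearest neighbor rule. *IEEE Transactions on Information Theory*, 1968.

M. Hutter. Learning curve theory. arXiv:2102.04074, 2021.

A. M. Inane, M. Haghifam, G. K. Dziugaite, and I. Mitliagkas. Towards faithful data selection: Statistical limits and scalable algorithms. arXiv:2610.30442, 2026.

Z. Jiang, C. Zhang, K. Talwar, and M. C. Mozer. Characterizing structural regularities of labeled data in overparameterized models. *ICML*, 2021.

D. R. Karger. Random sampling and greedy sparsification for matroid optimization problems. *Mathematical Programming*, 1998.

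R. M. Karp, E. Upfal, and A. Wigderson. The complexity of parallel search. *JCSS*, 1988.

C. Lee, J. Oh, K. Lee, and J. Sohn. A theoretical framework for preventing class collapse in supervised contrastive learning. *AISTATS*, 2025.

E. J. Michaud, Z. Liu, U. Girit, and M. Tegmark. The quantization model of neural scaling. *NeurIPS*, 2023.

N. Sohoni, J. Dunnmon, G. Angus, A. Gu, and C. Ré. No subclass left behind: Fine-grained robustness in coarse-grained classification problems. *NeurIPS*, 2020.

B. Sorscher, R. Geirhos, S. Shekhar, S. Ganguli, and A. S. Morcos. Beyond neural scaling laws: beating power law scaling via data pruning. *NeurIPS*, 2022.

H. Zheng, R. Liu, F. Lai, and A. Prakash. Coverage-centric coreset selection for high pruning rates. *ICLR*, 2023.

## A Proofs

### A.1 Proofs for Section 3.1

A *$b$-sample* of $U\subseteq\mathcal D$ is $U$ itself if $b\ge|U|$. Otherwise it is either a uniform $b$-element subset of $U$ or a set containing each point of $U$ independently with probability $b/|U|$.

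**Lemma 1.** *Let $S$ be a $b$-sample of $U$, and let $u=|U|/N$. Call a point of $U\setminus S$ uncovered if its stratum has fewer than $\lambda$ points in $S$. The expected number of uncovered points is at most $N\Psi(4\lambda u/b)$. For a $\lambda$-shot learner and any $T\supseteq S$, every point of $U\setminus A(T)$ is uncovered.*

*Proof.* The last claim follows from the definitions, and the first is trivial if $S=U$. Otherwise $X=|S\cap\mathcal D_z|$ has mean $s=b|U\cap\mathcal D_z|/|U|$ and variance at most $s$. If $s>4\lambda$, Chebyshev's inequality gives $\Pr(X<\lambda)\le4/s$. So in all cases
$$s\Pr(X<\lambda)\le4\lambda.\tag{2}$$
Stratum $z$ therefore contributes at most $N\min\{p_z,4\lambda u/b\}$ uncovered points in expectation. ∎

Observation 1 is the case $U=\mathcal D$. For Observation 2, take $\min\{\lambda,|\mathcal D_z|\}$ points from each of the $\lfloor k/\lambda\rfloor$ largest strata. Conversely, a plain learner trained on $k$ points is correct only on those points and on at most $k$ strata.

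### A.2 Proofs for Section 4.1

In the nontrivial cases of both theorems, $k\ge128\ell$. We set up three events, each failing with probability at most $1/N$.

**Accurate scores.** Let $\pi_j(x)=\Pr(x\notin A(S_{2^j}))$. By Hoeffding's inequality, all empirical error frequencies are within $1/4$ of these values, except with probability $2N(\ell+1)e^{-4\ell}\le1/N$. Condition on scoring runs for which this holds. A point $x\in B_i$ then has $\pi_i(x)\le3/4$, and $\pi_j(x)\ge1/4$ for all $j<i$. Since $\sum_x\pi_j(x)=N\mathcal L(2^j)$,
$$|B_{>j}|\le4N\mathcal L(2^j).\tag{3}$$

**Size.** Give each point an independent uniform variable $\zeta_x\in[0,1]$. Realize the kept set as $T=\{x:\zeta_x\le q_x\}$, where $q_x=\kappa/|B_i|$ for $x\in B_i$. Then $\mathbb E|T|\le k/2$, so a Chernoff bound gives $\Pr(|T|>k)\le e^{-k/6}\le1/N$.

**Amplification, for monotone learners.** Put $Q=8\ell$ and $Z_j=\{x:\zeta_x\le Q2^j/N\}$. For $i\le j$, the set $Z_j$ stochastically dominates a union of $Q$ independent copies of $S_{2^i}$. Monotonicity gives $\Pr(x\notin A(Z_j))\le(3/4)^Q\le N^{-3}$ for $x\in B_i$. Since $\ell+1\le N$, with probability at least $1-1/N$ we have
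$$B_{\le j}\subseteq A(Z_j)\quad\text{for all }j\le\ell.\tag{4}$$

**Proof of Theorem 2.** Since $\mathcal L$ vanishes on $[N,\infty)$, we may assume $m\le N$. Let $J=\lceil\log_2m\rceil$ and $V=V(m)$. The hypothesis says $\kappa\ge8QV$. We claim that
$$q_x\ge Q2^{\min\{i,J\}}/N\quad\text{for }x\in B_i.\tag{5}$$

- For $i=0$, this follows from $|B_0|\le N$.
- For $1\le i\le J$, we have $2^{i-1}<m$, so (3) gives $|B_i|\le4NV/2^{i-1}$.
- For $i>J$, (3) gives $|B_i|\le4N\mathcal L(m)\le4NV/m\le8NV/2^J$.

Now assume (4). We show by induction on $j\le J$ that $B_{\le j}\subseteq A(T)$. Suppose $B_{<j}\subseteq A(T)$, which is vacuous for $j=0$. A point of $Z_j$ either lies in $B_{<j}$ or, by (5), lies in $T$. Hence $Z_j\subseteq A(T)$, and
$$B_{\le j}\subseteq A(Z_j)\subseteq A(A(T))=A(T).$$
Taking $j=J$ and using (3), we get $\operatorname{err}(T)\le4\mathcal L(2^J)\le4\mathcal L(m)$. ∎

**Proof of Theorem 3.** Since $\Psi(x)\ge\min\{1,x\}$, all three claims are trivial when $\eta>1$. Assume $\eta\le1$, and note that $\eta=32\lambda Q/\kappa$.

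*Part 1.* Every $q_x$ is at least $\kappa/N$, so $T$ contains a $\kappa$-sample of $\mathcal D$. Lemma 1 bounds its expected error by $\Psi(4\lambda/\kappa)\le g(1)$.

*Part 2.* Choose $J\in\{0,\dots,\ell\}$ with $Q2^J\le\kappa<Q2^{J+1}$. Then $Z_J\subseteq T$, so on (4) all errors lie in $U=B_{>J}$. By (3) and Observation 1,
$$|U|/N\le4\Psi(8\lambda Q/\kappa)\le4g(1).$$
Each $x\in U$ has $q_x\ge\kappa/|U|$, so $T$ contains a $\kappa$-sample of $U$. By Lemma 1, the expected error within $U$ is at most $\Psi(16\lambda g(1)/\kappa)\le g(g(1))$.

*Part 3.* Put $m=4\lambda/(\eta u)\ge1$. Then $\mathcal L(m)\le g(u)\le u$. For $s\le m$,
$$s\mathcal L(s)\le s\Psi(4\lambda/s)\le m\Psi(4\lambda/m)\le mu=4\lambda/\eta.$$
Thus $V(m)\le4\lambda/\eta=k/(128\ell(\ell+1))$, and Theorem 2 applies.

In each part, the failure events add at most $3/N$. ∎

### A.3 Upper Bounds with Several Rounds

**Proof of Theorem 4(a).** Use samples of fixed size. Let $T_0$ be a $b$-sample of $\mathcal D$. Obtain $T_{i+1}$ by adding to $T_i$ a $b$-sample of $\mathcal D\setminus A(T_i)$, and output $T_r$. Monotonicity prevents new errors, so Lemma 1 gives
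$$\mathbb E[\operatorname{err}(T_{i+1})\mid T_i]\le\Psi(4\lambda\operatorname{err}(T_i)/b).$$
Also $\mathbb E\operatorname{err}(T_0)\le u_1$. Jensen's inequality and induction give $\mathbb E\operatorname{err}(T_i)\le u_{i+1}$. ∎

**Proof of Theorem 5.** Let $b=\lfloor k/(2r)\rfloor\ge k/(4r)$ and $J=\lfloor k/(64\lambda)\rfloor$. Let $T_1\subseteq\dots\subseteq T_{r+1}$ be the successive sets, each of size at most $k$. Define
$$\Phi(T)=\sum_{z\le J:\ |T\cap\mathcal D_z|<\lambda}\Big(\min\{1,p_z/\varepsilon\}+\frac{\lambda-|T\cap\mathcal D_z|}{b}\Big).$$
This potential is nonnegative and does not increase when points are added.

By (2) and $\lfloor k/2\rfloor\ge k/3$, we have $p_z\Pr(|T_1\cap\mathcal D_z|<\lambda)\le12\lambda/k$. Therefore
$$\mathbb E\Phi(T_1)\le\frac{\Psi(\min\{\varepsilon,12\lambda/k\})}{\varepsilon}+\frac{\lambda J}{b}\le\frac r8.$$

Condition on a set $T_i$ with $\operatorname{err}(T_i)>\varepsilon$, and let $U$ be its error set. Then $|U|>k\ge b$ and $U\cap T_i=\emptyset$. Put $\nu_z=|U\cap\mathcal D_z|/|U|$. We have $\nu_z\le\min\{1,p_z/\varepsilon\}$ and $\sum_{z\le J}\nu_z\ge1/2$.

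Consider $z\le J$ with $\nu_z>0$. This stratum has fewer than $\lambda$ points in $T_i$, so it contributes to $\Phi(T_i)$. It receives $X$ new points, where $\mathbb EX=s=b\nu_z$ and $\mathbb EX^2\le s+s^2$. If it reaches $\lambda$ points, its term drops by at least $\nu_z+1/b=(s+1)/b$. Otherwise its term drops by $X/b$. Using $\min\{x,c\}\ge x-x^2/(4c)$, the expected drop is at least
$$\frac1b\,\mathbb E\min\{X,s+1\}\ge\frac1b\Big(s-\frac{s+s^2}{4(s+1)}\Big)=\frac34\nu_z.$$
So $\Phi$ drops by at least $3/8$ in expectation in this round. Summing over rounds,
$$\frac38\sum_{i=1}^r\Pr(\operatorname{err}(T_i)>\varepsilon)\le\frac r8.$$
The probability that all $r$ errors exceed $\varepsilon$ is thus at most $1/3$. ∎

### A.4 Lower Bounds

Fix the labels, and assign the points to strata uniformly at random subject to the profile $p$. We prove each lower bound for this random assignment. Averaging then gives a fixed assignment for each pruner.

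**Lemma 2.** *Let $F_0,\dots,F_r$ be functions of the assignment, where $F_0$ is constant and $F_{i+1}$ determines $F_i$. Suppose that for each set $T$ and each $i\le r$ there is an event $\mathsf G_i(T)$ such that:*

1. *$\Pr(\mathsf G_i(T)\text{ fails}\mid F_i)\le1/(4M)$;*
2. *for $i<r$, there is a function $\tilde A_i$ with $A(T)=\tilde A_i(T,F_{i+1})$ on $\mathsf G_i(T)$.*

*Then the output $T$ of any $(k,r,M)$-pruner satisfies $\mathsf G_r(T)$ with probability at least $1/2$.*

*Proof.* Fix the pruner's coins. We may assume that it respects its budgets whatever answers it receives. Simulate it, answering each query $T$ in round $i+1$ by $\tilde A_i(T,F_{i+1})$. By induction, the simulated queries of round $i+1$ are functions of $F_i$, and the simulated output is a function of $F_r$.

There are at most $M+1$ such sets. By condition 1, the probability that any of them fails its event is at most $(M+1)/(4M)\le1/2$. If none fails, condition 2 and induction on the round show that the simulated and real executions coincide. ∎

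**Proof of Theorem 4(b).** Let $A(T)=\mathcal D$ if $|T|>k$, and let $A$ agree with the plain learner otherwise. This learner is monotone and $\lambda$-shot.

Let $U_0=\mathcal D$, and let $U_{i+1}$ be the union of the strata with $p_z\le\lambda v_i/(6k)$. The sequence $v_i$ is nonincreasing, so these sets are nested, and $|U_i|=v_iN$. We may assume $v_{r+1}>0$. Let $F_i$ specify the points outside $U_i$ and their strata. Given $F_i$, the assignment within $U_i$ is uniform.

Let $\mathsf G_i(T)$ be the event that $|T|>k$ or that no stratum inside $U_{i+1}$ has $\lambda$ points in $T$. On this event, $T$ and $F_{i+1}$ determine $A(T)$.

Suppose $|T|\le k$ and $\mathcal D_z\subseteq U_{i+1}$. Then
$$\Pr(|T\cap\mathcal D_z|\ge\lambda\mid F_i)\le\binom k\lambda\Big(\frac{p_z}{v_i}\Big)^\lambda\le\theta_z^\lambda,\qquad\text{where }\theta_z=\frac{ekp_z}{\lambda v_i}\le\frac12.$$
These $\theta_z$ sum to at most $ek/\lambda$. So $\mathsf G_i(T)$ fails with conditional probability at most $6k2^{-\lambda}\le1/(4M)$.

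By Lemma 2, with probability at least $1/2$ the output $T$ leaves all of $U_{r+1}\setminus T$ misclassified. ∎

**Proof of Theorem 6.**

*Step 1: the dataset.* Divide strata $J+1,\dots,J+Hn$ into levels $1,\dots,H$ of $n$ strata each. Let $E\in\{0,1\}^{C\times C}$ have $E_{zz'}=1$ exactly when $z$ and $z'$ lie in consecutive levels. Put $\gamma=n/(8k)$ and
$$K=(N+3n)I+\gamma\mathbf 1\mathbf 1^\top-E.$$
The matrix $E$ is symmetric with row sums at most $2n$, so $K$ is positive definite. Choose linearly independent $\phi_1,\dots,\phi_C\in\mathbb R^C$ with Gram matrix $K$.

Choose an irrational $\Delta\in(n/8,n/4)$. Set $\Delta_z=-\Delta$ on level $1$ and $\Delta_z=\Delta$ on all other strata. Let $\omega\in\mathbb R^C$ satisfy $\langle\omega,\phi_z\rangle=\Delta_z$ for all $z$. If point $i$ is in stratum $z_i$, define
$$x_i=y_i(\phi_{z_i},\sigma\mathbf e_i)\in\mathbb R^{C+N},\qquad w_0=(\omega/\sigma^2,0),$$
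where $\mathbf e_i$ is a standard basis vector and $\sigma$ will be large. The initial margins are $\Delta_{z_i}/\sigma^2<1$.

*Step 2: the trained classifier.* For a training set $T$, let $\alpha\in\mathbb R^T$ be the unique solution of
$$\alpha_i+\sigma^{-2}\sum_{i'\in T}K_{z_iz_{i'}}\alpha_{i'}=1-\sigma^{-2}\Delta_{z_i}\qquad(i\in T).$$
As $\sigma\to\infty$, $\alpha\to\mathbf 1$ uniformly over the finitely many sets and assignments. For large $\sigma$, the vector $w_0+\sigma^{-2}\sum_{i\in T}\alpha_iy_ix_i$ has positive coefficients and meets every constraint of (1) with equality. By the KKT conditions it equals $w_T$.

For a point outside $T$ in stratum $z$, the margin multiplied by $\sigma^2$ converges to
$$s_T(z)=\Delta_z+\sum_{i\in T}K_{zz_i}.$$
This number is irrational, hence nonzero. Fix $\sigma$ so large that every such margin has the sign of $s_T(z)$.

Let $n_h$ be the number of points of $T$ in level $h$, with $n_0=n_{H+1}=0$. There are three cases.

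- If $T$ meets $\mathcal D_z$, then $s_T(z)\ge-\Delta+N+3n-|T|>0$.
- If $z$ belongs to no level, then $s_T(z)\ge\Delta>0$.
- If $z$ is in level $h$ and $T$ misses $\mathcal D_z$, then
$$s_T(z)=\Delta_z+\gamma|T|-n_{h-1}-n_{h+1}.\tag{6}$$

The first case proves claim 1. The first two cases prove claim 2: take one point from each stratum in the chain.

*Step 3: each round reveals at most two levels.* Let $F_i$ specify the points in levels $1,\dots,2i$ and their strata. Put $\tau=(\Delta+\gamma|T|)/2$, and let $\mathsf G_i(T)$ be the event that $n_h<\tau$ for all $h>2i$.

On this event, (6) is positive for every $h\ge2i+2$. All errors therefore lie in levels $h\le2i+1$, where they are determined by $T$ and $F_{i+1}$. This is condition 2 of Lemma 2.

Given $F_i$, the remaining points are assigned uniformly. There are at least $N/2$ of them, since $\operatorname{tail}(J)\le1/2$. A level has at most $nN/(200k)$ points. So any $t$ given points all fall in a given level $h>2i$ with probability at most $(n/(100k))^t$.

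Take $t=\lceil\tau\rceil$. Then $t\ge n|T|/(16k)$ and $t\ge n/16$, so
$$\Pr(n_h\ge\tau\mid F_i)\le\Big(\frac{e|T|}{t}\cdot\frac{n}{100k}\Big)^t\le\Big(\frac{16e}{100}\Big)^t\le2^{-n/16}\le\frac1{4MH}.$$
A union bound over the levels gives condition 1.

*Step 4: the output fails on some level.* By Lemma 2, the output $T$ satisfies $\mathsf G_r(T)$ with probability at least $1/2$. Assume that it does. Since $|T|\le k$, we have $\gamma|T|\le n/8<\Delta$ and $\Delta+\gamma|T|<n/2$. In particular $n_H<n/2$.

Let $h$ be the first level with $n_h<n/2$. If $h=1$, then (6) is at most $-\Delta+\gamma|T|<0$. If $h>1$, then $n_{h-1}\ge n/2$, and (6) is again negative. The set $T$ misses more than $n/2$ strata of level $h$, and all their points are misclassified. Each of these strata has mass at least $p_{J+Hn}$, which proves claim 3. ∎

### A.5 Proof of Theorem 1

Recall that $a-1=\beta/(1-\beta)$. Summing the Zipf bounds gives $\operatorname{tail}(J)\lesssim J^{1-a}$ for $J\ge1$, with a matching lower bound when $2J\le C$.

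We have $\Psi(x)\le Jx+\operatorname{tail}(J)$ for $J=\lceil x^{-1/a}\rceil$, and $W(x)\ge\operatorname{tail}(\lceil(\Gamma/x)^{1/a}\rceil)$. Since $\Psi\le1$ and $C\ge k^2$, it follows for large $k$ that
$$\Psi(x)\lesssim x^\beta\quad(x>0),\qquad W(x)\gtrsim x^\beta\quad(k^{-3a/2}\le x\le1).\tag{7}$$
Also $N\ge1/p_C\ge k^{2a}/\Gamma$. Hence $k/N=o(k^{1-a})$, and the terms $k/N$ and $3/N$ are negligible below. Markov's inequality turns each bound on expected error into a bound holding with probability $2/3$, at the cost of a factor $3$.

**Closed learners.** By (7), some $u\lesssim\eta^{\beta/(1-\beta)}$ satisfies $g(u)\le u$. As $\eta=k^{-1+o(1)}$, Theorem 3 gives the upper bound. Observation 2 gives the lower bound $\gtrsim k^{1-a}$, which holds for all three classes.

**Monotone learners.** Theorem 4(a) and (7) give the upper bound. For the lower bound, choose $c>0$ small enough, depending only on $\beta$ and $\Gamma$. Induction using (7) gives
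$$v_i\ge c(\lambda/k)^{\beta+\dots+\beta^i}.$$
At each step the argument of $W$ lies between $(c/6)(\lambda/k)^a$ and $1$, so (7) applies. Theorem 4(b) completes the proof.

**General learners.** By (7), Theorem 5 applies with
$$\varepsilon\lesssim\max\big\{(\lambda/k)^{a-1},\ \min\{(\lambda/k)^\beta/r,\ r^{-a}\}\big\}.$$
This is the stated upper bound.

For the lower bound, use Theorem 6 with
$$J=\lceil(200\Gamma k)^{1-\beta}\rceil,\qquad n=\lceil\max\{J/H,\ 16\log_2(4MH)\}\rceil.$$
Then $J\le Hn\lesssim\max\{k^{1-\beta},r\log_2(2Mr)\}=o(k^2)$, so its hypotheses hold for large $k$. The resulting error is at least
$$\frac n{2\Gamma}(2Hn)^{-a}\gtrsim\frac1r\min\big\{k^{-\beta},\ (r\log_2(2Mr))^{1-a}\big\}.\tag{8}$$
A $1$-shot learner is also $\lambda$-shot. So (8), together with the lower bound $k^{1-a}$, gives the stated exponent.

Finally, Theorem 3 and (7) show that BUCKET has exponents $\beta$, $\beta+\beta^2$ and $\beta/(1-\beta)$ on the three classes. ∎

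### A.6 Proofs for Section 4.4

**Proof of Proposition 1.** Write $\tilde x_i=y_ix_i$, which is nonzero by separability. Training on the empty set reveals $c_j=\langle w_0,\tilde x_j\rangle<1$ for all $j$. Training on $\{i\}$ returns $w_0+(1-c_i)\tilde x_i/\|\tilde x_i\|^2$. The singleton runs therefore reveal the matrix $P_{ji}=\langle\tilde x_j,\tilde x_i\rangle/\|\tilde x_i\|^2$.

For any $T$, the KKT conditions say that $w_T=w_0+\sum_i\alpha_i\tilde x_i/\|\tilde x_i\|^2$, where $\alpha\ge0$ is supported on $T$ and
$$(c+P\alpha)_i\ge1,\qquad\alpha_i\big((c+P\alpha)_i-1\big)=0\qquad(i\in T).$$
This system involves only $c$ and $P$. It has a solution, and every solution represents the unique minimizer of (1). The margins $c+P\alpha$, and hence $A(T)$, are determined. ∎

**Proof of Corollary 1.** Use the datasets of Theorem 6 with $J$ and $n$ as in (8). The hypothesis on $r$ and $M$ gives $Hn\lesssim k^{1-\beta}$, so the conditions of that theorem hold for large $k$, and (8) is $\gtrsim k^{-\beta}/r$. With exact margins, Proposition 1 lets the pruner evaluate every subset without further runs. It can therefore find a zero-error set of at most $Hn$ points. ∎
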